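\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\keywordname\enspace\ignorespaces#1}
\renewcommand\bibsection{\section*{Bibliography}}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\uE}{\overline{\mathsf{E}}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\urisk}{\overline{\mathsf{R}}}
\newcommand{\uF}{\overline{F}}
\newcommand{\cred}{\mathscr{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The price of precision in model-free decision theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The price of precision}
\institute{}
\maketitle

\begin{abstract}
\cite{williamsliu2024} choose actions by minimizing the model-free generalized fiducial (MFGF) upper risk, on the grounds that no single probability distribution is reliable. We determine how much imprecision reliable decisions require. Among all methods whose upper and lower distribution functions differ by at most $s/n$, the smallest limiting regret that can be guaranteed for every distribution and every decision problem with continuous losses and unit stakes is exactly $1/W(s)$. Here $W(s)$ is the expected number of standard uniform variables needed for their sum to exceed $s$. This is a false confidence theorem for decisions, with sharp constants. No precise method can guarantee regret below one, the MFGF upper risk guarantees $1/e$ and is optimal for its imprecision, and regret can be made to vanish if and only if the permitted imprecision is of larger order than $1/n$. A widened MFGF upper risk attains the whole curve. We also give finite-sample minimax bounds, and show that in $d$ dimensions the critical imprecision on half-spaces is $n^{-(d+1)/(2d)}$.
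\keywords{credal set; Dempster--Hill procedure; false confidence; minimax regret; upper prevision.}
\end{abstract}

\section{Introduction}

Bayesian, fiducial, and imprecise-probabilistic decision theories share a division of labor. The data are first summarized by a probability distribution, or by a set of them, and a decision maker then brings a loss function and minimizes its (upper) expectation. A central claim of the imprecise school is that the summary must be a set if the resulting decisions are to be reliable. The aim of this article is to prove that claim in the model-free setting, and to find out exactly how large the set has to be.

Our starting point is \cite{williamsliu2024}, who build an upper risk from the model-free generalized fiducial (MFGF) distribution of \cite{williams2023}. They prove its consistency for losses that are convex in the data, and raise the question of its decision-theoretic validity. Their case for imprecision rests on the false confidence theorem \citep{balch2019,martin2019}, which concerns hypotheses rather than actions and does not say how much imprecision is enough. \citet[Section 3.4]{martin2026} argue that there is a decision-making counterpart, in which precise probabilities accept gambles that systematically lose money, but they do not formulate a theorem. We prove that
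\[
\inf_{\substack{\text{methods with}\\ \text{imprecision at most } s/n}}\ \ \sup_{\substack{\text{distributions and}\\ \text{decision problems}}}\ \ \limsup_{n\to\infty}\ \text{regret}\ =\ \frac{1}{W(s)},
\]
where $W(s)=\sum_{j=0}^{\lfloor s\rfloor}(j-s)^{j}e^{s-j}/j!$, and where the distribution and the problem stay fixed as $n$ grows (Theorem \ref{thm:regret}). Theorem \ref{thm:finite} is a finite-sample counterpart, which shows that MFGF is exactly minimax for its imprecision at every $n$. Theorem \ref{thm:multi} treats multivariate data.

The closest earlier result is that of \cite{devroye1990}, who show that no estimator of a distribution is always consistent in total variation. This is the qualitative content of the case $s=0$. At the other end, robust optimization over confidence bands \citep{bertsimas2018} uses imprecision of order $n^{-1/2}$, and \cite{vanparys2021} identify the best upper risk under a large deviations requirement. We show that the transition occurs at the much smaller scale $1/n$. Our lower bound builds on the idea that an unfavorable distribution can force any procedure to behave like a rank procedure \citep{yu1991,gravin2023}. The function $W$ enters through a finite dam, a classical model in storage theory \citep{takacs1967}.

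\section{Background on MFGF}

Let $Y_1,Y_2,\dots$ be independent with an arbitrary common distribution $\prob$ on $\cY=[0,1]$. Write $\prob_n$ for the empirical distribution and $F_n$ for its distribution function. For any probability measure $\Delta$, write $F_\Delta$ for its distribution function and $\Delta f:=\int f\,d\Delta$. The order statistics are $Y_{(v)}$, with $Y_{(v)}:=0$ for $v\le0$ and $Y_{(v)}:=1$ for $v>n$.

For continuous data, the rank of $Y_{n+1}$ among $n+1$ observations is a uniform pivot. Inverting it gives the MFGF distribution for the identity nonconformity score, also known as the Dempster--Hill procedure \citep{hill1968}. It assigns mass $1/(n+1)$ to each focal set $A_n(v)=(Y_{(v-1)},Y_{(v)})$. Its credal set consists of all distributions that agree with these masses, and its upper risk for a loss $\ell$ is
\begin{equation}\label{eq:mfgf}
\risk_\mu(\vartheta)=\frac1{n+1}\sum_{v=1}^{n+1}\sup_{y\in A_n(v)}\ell(\vartheta,y).
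\end{equation}
We compare this construction with every other way of summarizing the data.

\begin{definition}[method and width]
A method assigns to $Y_1,\dots,Y_n$, possibly using independent randomization, a nonempty, convex, weakly closed set $\cred_n$ of probability measures on $\cY$, such that $\uE_nf:=\sup_{\Delta\in\cred_n}\Delta f$ is measurable for every continuous $f$. It has width at most $\delta_n$ if, for every sample,
\[
|F_\Delta(y)-F_{\Delta'}(y)|\le\delta_n\quad\text{for all }y\text{ and all }\Delta,\Delta'\in\cred_n.
\]
\end{definition}

Passing to a closed convex hull changes neither $\uE_n$ nor the width. The conventions ensure that $\uF_n(y):=\sup_{\Delta\in\cred_n}F_\Delta(y)$ is jointly measurable in $y$ and the data, and that a member of $\cred_n$ can be selected measurably. The methods of width zero are the precise ones, and include all Bayesian predictive distributions.

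For $0\le\delta\le1$, define the {\em widened MFGF credal set}
\begin{equation}\label{eq:band}
\cred_n^{\delta}:=\big\{\Delta\,:\,(1-\delta)F_n\le F_\Delta\le(1-\delta)F_n+\delta\big\},
\end{equation}
which has width at most $\delta$. If $\delta=s/(n+s)$ for an integer $s$, its upper expectation is
\begin{equation}\label{eq:widened}
\uE_nf=\frac1{n+s}\sum_{v=1}^{n+s}\ \max_{Y_{(v-s)}\le y\le Y_{(v)}}f(y).
\end{equation}
Indeed, \eqref{eq:band} confines the quantiles at levels in $(\frac{v-1}{n+s},\frac{v}{n+s}]$ to the $v$th interval in \eqref{eq:widened}, and placing mass $1/(n+s)$ at one point of each interval satisfies \eqref{eq:band}. For continuous losses, $s=1$ recovers \eqref{eq:mfgf}.

\section{Decision theory with limited imprecision}

A {\em decision problem} is a set $\Theta$ of actions together with a loss $\ell:\Theta\times\cY\to[0,\infty)$ such that each $\ell(\vartheta,\cdot)$ is continuous and has unit stakes, i.e., its maximum and minimum differ by at most one. Nothing is assumed about $\Theta$. The true and upper risks are
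\[
\risk(\vartheta):=\prob\ell(\vartheta,\cdot),\qquad \urisk_n(\vartheta):=\uE_n\ell(\vartheta,\cdot).
\]
Let $\widehat\vartheta_n$ be any action that minimizes $\urisk_n$ to within $1/n$. Its {\em regret} is $\risk(\widehat\vartheta_n)-\inf_\vartheta\risk(\vartheta)$.

\begin{definition}[overconfidence]
The overconfidence of a method at $\prob$ is
\[
T_n:=\sup\big\{\prob f-\uE_nf\,:\,f\text{ continuous},\ 0\le f\le1\big\}.
\]
\end{definition}

Thus $T_n$ is the largest amount by which an upper risk can understate a true risk. By the minimax theorem, it is also the total variation distance from $\prob$ to $\cred_n$.

\begin{lemma}[overconfidence determines regret]\label{lem:regret}
(a) In every decision problem, for every $\vartheta\in\Theta$,
\[
\risk(\widehat\vartheta_n)-\risk(\vartheta)\le T_n+\{\urisk_n(\vartheta)-\risk(\vartheta)\}+1/n.
\]
(b) For every $\prob$ and $r\in(0,1)$ there is a decision problem $\mathcal D(\prob,r)$, with countably many actions, in which every method has regret $r$ whenever $T_n>r+1/n$.
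\end{lemma}

\begin{proof}
For (a), $\risk(\widehat\vartheta_n)\le\urisk_n(\widehat\vartheta_n)+T_n\le\urisk_n(\vartheta)+1/n+T_n$. For (b), let one action be to abstain, at the constant loss $1-r$. Let the others be bets with losses $1+f(y)-\prob f$, where $f$ runs through a countable, uniformly dense set of continuous functions from $\cY$ to $[0,1]$. Every bet has true risk one, and hence regret $r$. The infimum of the upper risks of the bets is $1-T_n$, so abstaining is not chosen when $T_n>r+1/n$. $\hfill\square$
\end{proof}

Part (b) does not depend on the choice of decision criterion. When $T_n>r$, some bet has upper risk below the sure loss of abstaining, so interval dominance, maximality, E-admissibility, and the Hurwicz criteria all discard the one optimal action. The lemma also shows that, if $\uE_nf\to\prob f$ for every continuous $f$, then regret vanishes in every problem if and only if $T_n\to0$. Our task is therefore to find the smallest overconfidence that a given width allows.

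\subsection{A reservoir calculation}

For $s\ge0$, let $W(s)$ be the expected number of independent $\text{uniform}(0,1)$ variables needed for their sum to exceed $s$. Conditioning on the first variable gives
\begin{equation}\label{eq:renewal}
W(s)=1+\int_{(s-1)_+}^{s}W(z)\,dz,
\end{equation}
whose solution is the sum displayed in the introduction. The function $W$ is continuous and increasing, and $2s<W(s)\le2s+2$ by Wald's identity. Set $1/W(\infty):=0$.

For $x,b\in[0,\infty)^N$, define
\begin{equation}\label{eq:G}
G_s(x,b):=\max\sum_{[i,j]}\Big(\sum_{l=i}^{j}x_l-\sum_{l=i}^{j-1}b_l-s\Big),
\end{equation}
where the maximum is over all families, possibly empty, of disjoint runs $[i,j]$ of consecutive indices in $\{1,\dots,N\}$. This is an upward truncated variation in the sense of \cite{lochowski2013}. In our application, $x_l$ is the true probability of the $l$th gap between observations, $b_l$ is the rise of the upper distribution function between that gap and the next, and $s$ is the width. Directly from \eqref{eq:G}, the function $G_s$ is convex in $(x,b)$, nonincreasing in $b$, and 1-Lipschitz in $(x,b)$ for the $\ell_1$ norm. Also $cG_s(x,b)=G_{cs}(cx,cb)$ for $c>0$.

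\begin{lemma}[overflow of a reservoir]\label{lem:dam}
Let $\xi$ be a vector of $N$ independent standard exponential variables, let $\one:=(1,\dots,1)$, and let $b\in[0,\infty)^N$ be nonrandom.
\begin{enumerate}
\item[(a)] Let a level $Z$ start at zero and pass through periods of lengths $x_1,\dots,x_N$. In each period it rises at unit speed until it reaches $s$, where it is held. At the end of period $l$ it drops to $(Z-b_l)_+$. Then the total time held at $s$ is $G_s(x,b)$.
\item[(b)] $N/W(s)-s\le\E G_s(\xi,\one)\le N/W(s)$.
\item[(c)] If $\sum_lb_l\le N$, then $\E G_s(\xi,b)\ge N/W(s)-2s$.
\item[(d)] $\Pr\{|G_s(\xi,b)-\E G_s(\xi,b)|>N^{3/4}\}\le CN^{-2}$ for an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) From the start of period $i$ until just before the drop that ends period $j$, the level gains at most $s$, and each drop is at most the corresponding $b_l$. The time held during this stretch is therefore at least the summand for $[i,j]$ in \eqref{eq:G}. For the converse, group the periods into cycles, beginning a new cycle whenever a period starts at level zero. Every drop inside a cycle equals $b_l$. In a cycle with positive holding time, take the run from its first period to its last period with positive holding time. This run starts at level zero and ends at level $s$, so its summand equals the time held during the cycle.

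(b) Take $x=\xi$ and $b=\one$ in (a), and let $\Lambda(z):=\int_0^zW$. While the level rises, $\Lambda(Z)$ grows at rate $W(Z)$. By \eqref{eq:renewal}, a drop from level $z$ lowers $\Lambda(Z)$ by $W(z)-1$. The drops occur at the times of a unit Poisson process. Compensating them up to the time $\tau$ of the $N$th drop, which has mean $N$, gives
\[
\E\Lambda(Z_\tau)=\E\int_0^\tau\big[W(Z_t)1\{Z_t<s\}-W(Z_t)+1\big]\,dt=N-W(s)\,\E G_s(\xi,\one).
\]
The claim follows because $0\le\Lambda(Z_\tau)\le sW(s)$.

(c) For every cyclic shift $\sigma$ of the coordinates, $G_s(\sigma x,\sigma b)\le G_s(x,b)+s$, because a run that wraps around can be cut in two at a cost of at most $s$. Since $\sigma\xi$ has the same law as $\xi$, we obtain $\E G_s(\xi,\sigma b)\le\E G_s(\xi,b)+s$. The average of the $N$ shifts of $b$ is at most $\one$ in each coordinate. Convexity and monotonicity now give $\E G_s(\xi,\one)\le\E G_s(\xi,b)+s$, and (b) applies.

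(d) By the Lipschitz property, the $l$th Doob martingale difference of $G_s(\xi,b)$ is at most $\xi_l+1$ in absolute value. Burkholder's inequality bounds the eighth central moment by $CN^4$, and Markov's inequality finishes the proof. $\hfill\square$
\end{proof}

\subsection{Distributions that hide their spacings}

Lemma \ref{lem:dam}(c) applies to a method that knows nothing about the probabilities of the gaps, or about where the mass lies within them. We now construct one random distribution that puts every method in this position at all large sample sizes. Property (i) of the next lemma is known; \cite{gravin2023} give an explicit construction. We include a short proof.

\begin{lemma}[indistinguishable subsequences]\label{lem:ramsey}
For every $M\ge2$ and $\eta>0$ there are an integer $K$ and random integers $0\le X_1<\dots<X_M<K$ such that, in total variation, (i) any two subsequences of the same length have laws within $\eta$ of each other, and (ii) each $X_i$ is within $\eta$ of uniform on $\{0,\dots,K-1\}$.
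\end{lemma}

\begin{proof}
To each increasing $M$-tuple $x$ of nonnegative integers associate the vector $(1_{\{x_A\}}-1_{\{x_B\}})_{(A,B)}$ in $\bigoplus_{(A,B)}\ell_1(\mathbb N^{|A|})$. Here $(A,B)$ ranges over pairs of nonempty index sets of equal size, and $x_A$ is the subsequence indexed by $A$. Suppose zero is outside the closed convex hull of these vectors. The Hahn--Banach theorem then gives bounded functions $f_{A,B}$ with
\[
\sum_{(A,B)}\{f_{A,B}(x_A)-f_{A,B}(x_B)\}\ge1\quad\text{for every }x.
\]
By Ramsey's theorem, for any $\epsilon>0$ there is an infinite set of integers on whose increasing tuples each $f_{A,B}$ varies by less than $\epsilon$. This is a contradiction. Hence some finite convex combination has norm at most $\eta$, which gives a finitely supported law satisfying (i), say with values below $K_0$. Add to all coordinates one independent variable that is uniform on $\{0,\dots,K-K_0\}$. This preserves (i), and gives (ii) when $K$ is large. $\hfill\square$
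\end{proof}

Fix $q_1\in\{1/2,1/4,\dots\}$ and set $q_{j+1}:=q_j^{32}$. We build a list of half-open intervals $I_1=[0,1),I_2,\dots$, called {\em cells}. At step $j$, cut $I_j$ into {\em children} of length $q_j$ and append them to the list. Every cell is eventually cut, and $|I_j|\to0$.

Independently for each $j$, draw $X^{(j)}$ from Lemma \ref{lem:ramsey}, with $\eta=q_j$ and $M$ the number of children of $I_j$, and let $K_j$ be the corresponding integer. Attach a closed interval $J_j$ to each cell, starting from $J_1=[0,1]$. To do so, divide $J_j$ into $K_j$ equal pieces, numbered from zero, and attach piece number $X^{(j)}_i$ to the $i$th child of $I_j$ from the left. For $u\in[0,1)$, let $\phi(u)$ be the point common to all $J_j$ with $u\in I_j$.

The map $\phi$ is strictly increasing, because the attached intervals are ordered like the cells and any two points are eventually separated by a third cell. The image $\prob$ of Lebesgue measure under $\phi$ is thus continuous, and $F_\prob\{\phi(u)\}=u$. Denote the law of this random distribution by $\Pi_{q_1}$. We generate the data as $Y_i=\phi(U_i)$, where the $U_i$ are independent uniform variables, independent of $\phi$.

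\begin{lemma}[positions within cells are hidden]\label{lem:hide}
Let $\cS$ be a family of disjoint cells whose children have length at most $q$. Let $u_1<\dots<u_m$ and $u'_1<\dots<u'_m$ be such that, for each $i$, either $u_i$ and $u'_i$ lie in the same member of $\cS$, or $u_i=u'_i$ lies in no member. Suppose that, within each tuple, points in the same member are more than $q$ apart. Then the laws of $(\phi(u_i))_{i\le m}$ and $(\phi(u'_i))_{i\le m}$ are within $3mq$ in total variation.
\end{lemma}

\begin{proof}
Condition on the draws for all cells not contained in a member of $\cS$. This fixes the intervals attached to the members, and fixes $\phi$ outside the members. The remaining points of each tuple lie in distinct children.

For such a point $u$, in a child of $I_j\in\cS$, consider the relative position of $\phi(u)$ in the interval attached to that child. Its mixed-radix digits are independent. By Lemma \ref{lem:ramsey}(ii), its law is within $q_{j+1}+q_{j+2}+\dots\le q$ of uniform. The relative positions in distinct children are independent of each other and of the draws for the members. Replacing them by exact uniform variables therefore costs at most $mq$ for each tuple. After this replacement, the two laws differ only in which subsequence of $X^{(j)}$ is used in each occupied member $I_j$. By Lemma \ref{lem:ramsey}(i), this costs at most a further $mq$. $\hfill\square$
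\end{proof}

The points $U_1,\dots,U_n$ cut the members of $\cS$ into gaps. Let $N$ be the number of gaps and $D=(D_1,\dots,D_N)$ their lengths from left to right. Let $\cA$ be the $\sigma$-field generated by the number of points in each member, the points outside the members, the ranks of $U_1,\dots,U_n$, and any randomization used by the method. Given $\cA$, the gap lengths in a member $I$ are $|I|$ times a $\text{Dirichlet}(1,\dots,1)$ vector, independently across members.

\begin{lemma}[reduction to the reservoir]\label{lem:reduce}
Let $0<q<1$, and let $\cS$ consist of between one and $n$ disjoint cells, each longer than $3\sqrt q$ and with children of length at most $q$. For every method of width at most $\delta$ there is a random $b\in[0,\infty)^N$, conditionally independent of $D$ given $\cA$, such that $\sum_lb_l\le1$ and, for every $t$,
\[
\Pr\big\{T_n<t-5n\sqrt q\big\}\le\Pr\big\{G_\delta(D,b)<t\big\}+Cn^2\sqrt q.
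\]
Here $\Pr$ includes the randomness of $\phi$, and $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\kappa:=\sqrt q$, and note that $N\le2n$. Let $\mathcal E$ be the event that every gap is longer than $3\kappa$. A union bound gives $\Pr(\mathcal E^c)=O(n^2\kappa)$. On $\mathcal E$, place markers $u_l^-<u_l^+$ in gap $l$, at distance $\kappa$ from its two ends, and let $y_l^\pm:=\phi(u_l^\pm)$. Define
\[
c_l:=\uF_n(y_l^+)-\uF_n(y_l^-),\qquad a_l:=\uF_n(y_{l+1}^-)-\uF_n(y_l^+),\qquad a_N:=0.
\]
These numbers are nonnegative and sum to at most one. Off $\mathcal E$, set them all to zero.

For a run $[i,j]$, the interval $B=(y_i^-,y_j^+]$ satisfies
\[
\prob(B)\ge\sum_{l=i}^jD_l-2\kappa,\qquad
\Delta(B)\le\sum_{l=i}^jc_l+\sum_{l=i}^{j-1}a_l+\delta\quad\text{for all }\Delta\in\cred_n,
\]
the second because $\uF_n-\delta\le F_\Delta\le\uF_n$. Disjoint runs give disjoint intervals. Since $\prob$ has no atoms, the indicator of their union can be approximated from below in $L_1(\prob)$ by continuous functions with values in $[0,1]$. Hence, on $\mathcal E$,
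\begin{equation}\label{eq:witness}
T_n\ge G_\delta(D,a)-2N\kappa-\sum_lc_l.
\end{equation}

Next, condition on $U=(U_1,\dots,U_n)$ and on the randomization. Apply Lemma \ref{lem:hide} to the sample augmented by $u_l^-$ and the sample augmented by $u_l^+$. The variables $\uF_n(y_l^-)$ and $\uF_n(y_l^+)$ are the same $[0,1]$-valued function of the images of these two tuples, so $\E c_l\le3(n+1)q$. By Markov's inequality, $\sum_lc_l\le\kappa$ except with probability $O(n^2\kappa)$. In that case the error terms in \eqref{eq:witness} total at most $5n\kappa$.

Finally, let $U'$ be a conditionally independent copy of $U$ given $\cA$, drawn independently of $\phi$. Define $b$ from $U'$ exactly as $a$ was defined from $U$, using the same $\phi$ and the same randomization. Then $b$ is conditionally independent of $D$ given $\cA$. Condition on $U$, $U'$, and the randomization, and suppose both samples satisfy $\mathcal E$. The two samples with all their markers form tuples of at most $5n$ points to which Lemma \ref{lem:hide} applies, and $a$ and $b$ are the same function of their respective images. Thus the laws of $(D,a)$ and $(D,b)$ are within $15nq+2\Pr(\mathcal E^c)$ in total variation. Together with \eqref{eq:witness}, this proves the lemma. $\hfill\square$
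\end{proof}

\subsection{Optimality of the widened MFGF upper risk}

Let $V_n(\delta)$ be the infimum of $\sup_\prob\E T_n$ over all methods of width at most $\delta$.

\begin{theorem}[minimax overconfidence in finite samples]\label{thm:finite}
For every $n\ge1$ and $0\le\delta\le1$,
\[
-2\delta-n^{-1/2}\ \le\ V_n(\delta)-\frac1{W\{(n+1)\delta\}}\ \le\ \delta.
\]
If $\delta\le1/(n+1)$, then $V_n(\delta)=(1-\delta)^{n+1}$. The credal set $\cred_n^\delta$ achieves both the upper bound and this exact value. In particular, MFGF is minimax among methods of width at most $1/(n+1)$.
\end{theorem}

\begin{proof}
Put $N:=n+1$ and $s:=N\delta$. Write the spacings of $n$ uniform variables as $D=\xi/S$, where $S:=\sum_l\xi_l$ is independent of $D$. Then
\begin{equation}\label{eq:spacings}
ND=\E(\xi\mid D),\qquad\|ND-\xi\|_1=|N-S|.
\end{equation}

For the upper bounds, let $\prob$ be arbitrary and write $Y_i=F_\prob^{-1}(U_i)$. Let $F_n^U$ be the empirical distribution function of the uniform sample. Run the reservoir of Lemma \ref{lem:dam}(a) over $[0,1)$, with periods $D$, ceiling $\delta$, and drops $(1-\delta)/n$. Define $\widetilde F:=(1-\delta)F_n^U+Z$ on $[0,1)$, taking $Z$ right-continuous, and $\widetilde F(1):=1$. Each drop in $Z$ is at most the simultaneous jump in $(1-\delta)F_n^U$, so $\widetilde F$ is a distribution function. Its measure dominates Lebesgue measure on $\{Z<\delta\}$.

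The image $\Delta$ of this measure under $F_\prob^{-1}$ has distribution function $\widetilde F\circ F_\prob$. Since $F_n=F_n^U\circ F_\prob$ and $0\le Z\le\delta$, we have $\Delta\in\cred_n^\delta$. For $0\le f\le1$, the difference $\prob f-\Delta f$ is at most the time held at the ceiling. Therefore
\begin{equation}\label{eq:upper}
T_n\le G_\delta\Big(D,\frac{1-\delta}n\one\Big)\le\frac1NG_s(ND,\one)+\delta,
\end{equation}
where the second step uses $(1-\delta)/n\ge(1-\delta)/N$ and the Lipschitz property. By \eqref{eq:spacings}, Jensen's inequality, and Lemma \ref{lem:dam}(b), $\E T_n\le1/W(s)+\delta$. If $\delta\le1/N$, every drop empties the reservoir, and the middle term of \eqref{eq:upper} equals $\sum_l(D_l-\delta)_+$. Its mean is $N\int_\delta^1(1-x)^n\,dx=(1-\delta)^{n+1}$.

For the lower bounds, draw $\prob$ from $\Pi_{q_1}$ and apply Lemma \ref{lem:reduce} with $\cS=\{[0,1)\}$ and $q=q_1$. Now $b$ is independent of $D$. Integrating over $t\in[0,1]$ gives
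\[
\sup_\prob\E T_n\ge\E G_\delta(D,b)-O(n^2\sqrt{q_1}).
\]
Runs of length one show that $G_\delta(D,b)\ge\sum_l(D_l-\delta)_+$. Moreover, by \eqref{eq:spacings} and Lemma \ref{lem:dam}(c),
\[
\E G_\delta(D,b)\ge\frac{\E G_s(\xi,Nb)-\E|N-S|}{N}\ge\frac1{W(s)}-2\delta-N^{-1/2}.
\]
Letting $q_1\to0$ completes the proof. $\hfill\square$
\end{proof}

A minimax bound allows the unfavorable distribution to change with $n$, and so does not rule out good decisions in the long run. The next theorem, our main result, does. Write $\Pi:=\Pi_{1/2}$, which depends on neither the method nor its width.

\begin{theorem}[false confidence theorem for decisions]\label{thm:regret}
\ 
\begin{enumerate}
\item[(a)] Consider any method of width at most $\delta_n$, where $n\delta_n\to s<\infty$. For $\Pi$-almost every $\prob$ and every $r\in(0,1/W(s))$, the regret in the problem $\mathcal D(\prob,r)$ equals $r$ for all sufficiently large $n$, almost surely.
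\item[(b)] Let $\delta_n\to0$ and $n\delta_n\to s\in[0,\infty]$. For every $\prob$ and every decision problem, the method $\cred_n^{\delta_n}$ satisfies, almost surely,
\[
\limsup_{n\to\infty}\Big\{\risk(\widehat\vartheta_n)-\inf_\vartheta\risk(\vartheta)\Big\}\le\frac1{W(s)}.
\]
\item[(c)] There is a method of width at most $\delta_n$ whose regret tends to zero almost surely, for every $\prob$ and every decision problem, if and only if $n\delta_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For large $n$, let $j=j(n)\ge2$ be the least index with $q_j<n^{-1/4}$. Just before step $j$, the uncut cells form a partition of $[0,1)$, and each has length at least $q_{j-1}\ge n^{-1/4}$. Let $\cS$ consist of these cells other than $I_j$. It has at most $n^{1/4}$ members, and their total length $1-|I_{j(n)}|$ tends to one. Every member is cut after step $j$, so its children have length at most $q_{j+1}<n^{-8}$. Lemma \ref{lem:reduce} therefore applies with $q=n^{-8}$, and its error probability is $O(n^{-2})$.

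Write the gap lengths in $I\in\cS$ as $|I|\xi_l/S_I$. Here the $\xi_l$ are independent standard exponential variables given $(\cA,b)$, and $S_I$ is their sum over the gaps of $I$. By the standard binomial and gamma tail bounds, the following holds with probability $1-O(n^{-2})$: for every $I\in\cS$, both $S_I$ and the number of gaps in $I$ are within $n^{0.6}$ of $n|I|$. On this event,
\[
\|nD-\xi\|_1=\sum_{I\in\cS}\big|\,n|I|-S_I\big|\le n^{0.85},\qquad|N-n|\le n|I_{j(n)}|+n^{0.85}.
\]
Both bounds are nonrandom and $o(n)$. By scaling and the Lipschitz property,
\[
nG_{\delta_n}(D,b)\ge G_{n\delta_n}(\xi,Nb)-\|nD-\xi\|_1-|N-n|.
\]
Apply Lemma \ref{lem:dam}(c) and (d) given $(\cA,b)$. Except with conditional probability $CN^{-2}$, the first term on the right is at least $N/W(n\delta_n)-2n\delta_n-N^{3/4}$. It follows that, for every $\epsilon>0$,
\[
\Pr\{T_n<1/W(s)-\epsilon\}=O(n^{-2}).
\]
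By the Borel--Cantelli lemma and Fubini's theorem, for $\Pi$-almost every $\prob$ we have $\liminf_nT_n\ge1/W(s)$ almost surely. Lemma \ref{lem:regret}(b) gives the claim.

(b) Put $N=n+1$. Combine \eqref{eq:spacings} and \eqref{eq:upper} with Lemma \ref{lem:dam}(b) and (d), and with $\Pr(|N-S|>N^{3/4})=O(N^{-2})$. This gives
\[
\Pr\big\{T_n>1/W(N\delta_n)+\delta_n+2N^{-1/4}\big\}=O(n^{-2}),
\]
so $\limsup_nT_n\le1/W(s)$ almost surely. Every member of $\cred_n^{\delta_n}$ has distribution function within $\delta_n$ of $F_n$. By the Glivenko--Cantelli theorem, almost surely every sequence $\Delta_n\in\cred_n^{\delta_n}$ converges weakly to $\prob$. Thus $\urisk_n(\vartheta)\to\risk(\vartheta)$ for every $\vartheta$. Apply Lemma \ref{lem:regret}(a) with $\vartheta$ arbitrarily close to optimal.

(c) If $n\delta_n\to\infty$, use (b) with width $\min(\delta_n,n^{-1/2})$. Otherwise $n\delta_n$ has a finite limit along a subsequence. The proof of (a) treats each $n$ separately, and so applies along that subsequence. $\hfill\square$
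\end{proof}

Reliable decisions thus need much less imprecision than confidence statements do. A credal set that contains every $\prob$ with a fixed probability yields a confidence interval for a binomial proportion, and so needs width of order $n^{-1/2}$. In contrast, $\cred_n^{\delta_n}$ has vanishing regret in every problem already when $n^{-1}\ll\delta_n\ll n^{-1/2}$. For such widths, integration by parts shows that the upper risk is within $o(n^{-1/2})$ of the empirical risk, uniformly over losses of total variation at most one.

Width alone is not sufficient, however. The contamination model consisting of all $(1-\delta)\prob_n+\delta\Delta$ has the same upper and lower distribution functions as \eqref{eq:band}. Its overconfidence is $1-\delta$ at every continuous $\prob$, as is seen by taking $f$ to be zero at the data and one outside a small neighborhood of them.

Two features of Theorem \ref{thm:regret}(a) limit its scope. It concerns methods that summarize the data without seeing the decision problem, and it allows the problem to depend on $\prob$. Also, the distributions drawn from $\Pi$ cannot have densities, since kernel estimators are consistent in total variation at every density \citep{devroye1983}. In finite samples, bounded densities already give the correct order of overconfidence, as the next theorem shows.

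\subsection{Multivariate data}

Now let $\cY=[0,1]^d$. Say that a method has width at most $\delta$ if $|\Delta(H)-\Delta'(H)|\le\delta$ for all closed half-spaces $H$ and all $\Delta,\Delta'\in\cred_n$. For $d=1$ this is the earlier definition. The definitions of $T_n$ and $V_n(\delta)$, and Lemma \ref{lem:regret}, carry over unchanged. Let
\[
\mathscr H_n^\delta:=\big\{\Delta\,:\,|\Delta(H)-\prob_n(H)|\le\delta/2\text{ for all closed half-spaces }H\big\}.
\]
In this subsection, constants depend only on $d$. The exponent below also governs the discrepancy of half-spaces \citep{matousek1999} and their expressive power in boosting \citep{alon2021}. The Fourier comparison in the lower bound is of the kind used by \cite{gerber2023}.

\begin{theorem}[critical width in $d$ dimensions]\label{thm:multi}
\ 
\begin{enumerate}
\item[(a)] There are constants $c,C>0$ such that, for $n\ge2^d$ and $0<\delta\le cn^{-1/2}$,
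\[
c\min\{1,n^{-(d+1)/2}\delta^{-d}\}\le V_n(\delta)\le C\min\{1,n^{-(d+1)/2}\delta^{-d}\}.
\]
The upper bound is achieved by $\mathscr H_n^\delta$. The lower bound holds even if $\prob$ is known to have a density bounded by $2\cdot3^d$.
\item[(b)] If $\delta_n\to0$ and $n^{(d+1)/(2d)}\delta_n\to\infty$, then the regret of $\mathscr H_n^{\delta_n}$ tends to zero almost surely, for every $\prob$ and every decision problem.
\item[(c)] If $\liminf_nn^{(d+1)/(2d)}\delta_n=0$, then for every method of width at most $\delta_n$ there is a $\prob$ such that, for every $r\in(0,1)$, the regret in $\mathcal D(\prob,r)$ equals $r$ infinitely often, almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Upper bound in (a).} Call $y\mapsto g(\theta\cdot y)$ a ramp if $g$ is continuous, nondecreasing, and $[0,1]$-valued. On $\cY$, a ramp is a mixture of half-space indicators, and a half-space indicator is a pointwise limit of ramps. So $\mathscr H_n^\delta$ is unchanged if half-spaces are replaced by ramps in its definition, and in particular it is weakly closed. For $h$ in the linear span of the ramps, let $\|h\|_*$ be the infimum of the sum of absolute coefficients over its representations. For continuous $f$ with $0\le f\le1$,
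\begin{align*}
\uE_nf&=\sup_\Delta\inf_h\big\{\Delta(f-h)+\prob_nh+\tfrac\delta2\|h\|_*\big\}\\
&=\inf_h\big\{\max(f-h)+\prob_nh+\tfrac\delta2\|h\|_*\big\}.
\end{align*}
Here $\Delta$ ranges over the compact convex set of all probability measures on $\cY$. The exchange is justified by the minimax theorem of \cite{fan1953}, since the expression is affine and continuous in $\Delta$ and convex in $h$.

The function $h':=h+\max(f-h)$ satisfies $h'\ge f$ and $\|h'\|_*\le1+2\|h\|_*$. Writing $[h']$ for its truncation to $[0,1]$, we have $f\le[h']\le h'$. Hence
\[
T_n\le T'_n:=\sup_{t\ge0}\{\Gamma(t)-\delta t/2\},\qquad\Gamma(t):=\sup_{\|h\|_*\le1+2t}(\prob-\prob_n)[h].
\]

We use two published entropy bounds. First, half-spaces cut $O(m^d)$ subsets from $m$ points, so Haussler's packing lemma \citep[Lemma 5.14]{matousek1999} shows that their indicators have $L_2(\prob_n)$ covering numbers $O(\epsilon^{-2d})$. Second, if a class bounded by one has $L_2$ covering numbers $O(\epsilon^{-p})$, then its closed convex hull has log-covering numbers $O(\epsilon^{-2p/(p+2)})$ \citep[Theorem 2.6.9]{vdvw1996}. Apply this to the indicators and their negatives. Since truncation is a contraction, for $t\ge1$ the class defining $\Gamma(t)$ has log-covering numbers $O\{(t/\epsilon)^{2d/(d+1)}\}$. Symmetrization and Dudley's entropy integral over $0<\epsilon\le1$ give
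\[
\E\Gamma(t)\le C_1n^{-1/2}t^{d/(d+1)}\qquad(t\ge1)
\]
for some $C_1\ge1$.

Suppose $\delta\le n^{-1/2}$ and set $t_0:=\{8C_1/(\sqrt n\,\delta)\}^{d+1}$. Then $\E\Gamma(t)\le\delta t/8$ for $t\ge t_0$, and $\delta t_0\ge n^{-1/2}$. As $\Gamma$ is nonnegative and nondecreasing,
\[
T'_n\le\Gamma(t_0)+\sum_{j\ge0}\big\{\Gamma(2^{j+1}t_0)-\E\Gamma(2^{j+1}t_0)-2^{j-2}\delta t_0\big\}_+.
\]
Changing one observation changes $\Gamma(t)$ by at most $1/n$, so its variance is at most $1/n$. Using $(x-a)_+\le x^2/(4a)$, we obtain
\[
\E T'_n\le\frac{\delta t_0}8+\frac2{n\delta t_0}\le3\delta t_0=3(8C_1)^{d+1}n^{-(d+1)/2}\delta^{-d}.
\]
Also $T_n\le1$, which proves the upper bound.

{\em Proof of (b).} Since $T'_n$ is nonincreasing in $\delta$, the last display gives $\E T'_n\to0$. Changing one observation changes $T'_n$ by at most $1/n$, so McDiarmid's inequality yields $T'_n\to0$ almost surely. By the Glivenko--Cantelli theorem for half-spaces and the Cram\'er--Wold device, almost surely every sequence $\Delta_n\in\mathscr H_n^{\delta_n}$ converges weakly to $\prob$. Now apply Lemma \ref{lem:regret}(a).

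{\em A comparison inequality.} Fix a smooth $[0,1]$-valued function that is supported in the open unit cube and equals one on its middle third $[1/3,2/3]^d$. Divide $\cY$ into $k^d$ equal cubes $A$, and let $\psi_A$ be this bump rescaled to $A$. We claim that, for a credal set of width at most $\delta$ and any $h=\sum_Aa_A\psi_A$ with $|a_A|\le1$,
\begin{equation}\label{eq:fourier}
|\Delta h-\Delta'h|\le C_0\,\delta k^{(d+1)/2}\qquad\text{for all }\Delta,\Delta'\in\cred_n.
\end{equation}
Let $\nu:=\Delta-\Delta'$. For a unit vector $\theta$, the function $t\mapsto\nu\{y:\theta\cdot y\le t\}$ is bounded by $\delta$ and vanishes outside an interval of length $\sqrt d$. Its Fourier transform at $u$ has modulus $|\widehat\nu(u\theta)|/|u|$. Plancherel's theorem and integration over $\theta$ give
\[
\int|\widehat\nu(\omega)|^2|\omega|^{-d-1}\,d\omega=O(\delta^2).
\]
The derivatives of $h$ of order $d+1$ are $O(k^{d+1})$, so
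\[
\int|\widehat h(\omega)|^2|\omega|^{d+1}\,d\omega\le\|\widehat h\|_2\,\big\||\omega|^{d+1}\widehat h\big\|_2=O(k^{d+1}).
\]
Fourier inversion and the Cauchy--Schwarz inequality give \eqref{eq:fourier}. In the rest of the proof, $\Delta_0$ is a measurably selected member of $\cred_n$.

{\em Lower bound in (a).} We use Assouad's method. Let $k$ be even with $2\le k\le n^{1/d}$, and arrange the cubes in pairs $(A_j,A'_j)$. Put $\eta:=\frac14\sqrt{k^d/n}$ and draw independent fair signs $\tau_j$. Let $\prob$ spread masses $(1+\eta\tau_j)k^{-d}$ and $(1-\eta\tau_j)k^{-d}$ uniformly over the middle thirds of $A_j$ and $A'_j$. Flipping one sign changes the law of the sample by Kullback--Leibler divergence
\[
2n\eta k^{-d}\log\frac{1+\eta}{1-\eta}\le\frac13.
\]
By Pinsker's inequality, every estimator of $\tau_j$ errs with probability at least $1/4$.

Let $h_j:=\psi_{A_j}-\psi_{A'_j}$, and estimate $\tau_j$ by the sign of $\Delta_0h_j$, counting zero as positive. Set $f:=\frac12+\frac12\sum\tau_jh_j$, where the sum is over the pairs whose sign is estimated incorrectly. Each such pair contributes at least $\eta k^{-d}$ to $\prob f-\Delta_0f$. By \eqref{eq:fourier},
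\[
\E T_n\ge\frac\eta8-C_0\delta k^{(d+1)/2}=k^{d/2}\Big(\frac1{32\sqrt n}-C_0\delta\sqrt k\Big).
\]
Take $k$ to be the largest even integer not exceeding $\min\{n^{1/d},(64C_0)^{-2}/(n\delta^2)\}$. This is at least two if $c$ is small enough. Then $\E T_n\ge k^{d/2}/(64\sqrt n)$, which is of the stated order.

{\em Proof of (c).} We build a random $\prob$ in stages $j=2,3,\dots$, starting from the single cube $\cY$. At stage $j$, for a sample size $n_j$ to be chosen, divide each surviving cube into $\lceil(j^2n_j)^{1/d}\rceil^d$ equal blocks, and each block into $j^{2d}$ equal small cubes. In each block, choose one small cube independently and uniformly, and let its middle third survive. Let $\prob$ be the distribution that gives equal mass to the survivors at every stage.

The small cubes at stage $j$ belong to a grid of side $1/k$ with $k\le B_jn_j^{1/d}$, where $B_j$ depends only on $d$, $j$, and the earlier sample sizes. The hypothesis lets us choose the $n_j$ increasing and such that $C_0\delta_{n_j}k^{(d+1)/2}\le1/j$.

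Let $f_j$ be the sum of the bumps of the chosen small cubes in those blocks that contain none of $Y_1,\dots,Y_{n_j}$. There are at least $j^2n_j$ blocks, so $\prob f_j\ge1-j^{-2}$. Given the earlier stages and these observations, the choices in the unoccupied blocks are still uniform. Hence $\E\Delta_0f_j\le j^{-2d}$, where $\Delta_0\in\cred_{n_j}$. These bounds are summable, so $\Delta_0f_j\to0$ almost surely. By \eqref{eq:fourier}, $T_{n_j}\ge\prob f_j-\Delta_0f_j-1/j\to1$. Fubini's theorem and Lemma \ref{lem:regret}(b) complete the proof. $\hfill\square$
\end{proof}

For $d\ge2$, we have not determined the sharp constant in (a), or the limiting regret at a fixed $\prob$ when $\delta_n$ is exactly of the critical order.

\section{Numerical illustration}

Table \ref{tab:price} evaluates the curve in Theorem \ref{thm:regret}. The column $s=0$ covers all precise methods, and $s=1$ corresponds to the MFGF upper risk. Joining ten adjacent focal sets, as in \eqref{eq:widened}, brings the limiting regret below five percent of the stakes in every decision problem.

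\begin{table}[ht]
\centering
\caption{\footnotesize The smallest limiting regret that a method of width $s/n$ can guarantee.}\label{tab:price}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|ccccccc}
$s$ & $0$ & $1/2$ & $1$ & $2$ & $3$ & $5$ & $10$\\ \hline
$1/W(s)$ & $1$ & $0.607$ & $0.368$ & $0.214$ & $0.150$ & $0.094$ & $0.048$
\end{tabular}
\end{table}

The limiting values are already informative at the sample sizes $n=20$ and $n=200$ used by \cite{williamsliu2024}. By Theorem \ref{thm:finite}, the worst-case expected overconfidence of MFGF at these sizes is $0.359$ and $0.367$, respectively, and no method of the same width does better. At $n=200$, the widened upper risk \eqref{eq:widened} with $s=10$ has width $0.048$ and expected overconfidence below $0.1$, for every distribution.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{alon2021}
Alon, N., Gonen, A., Hazan, E., and Moran, S. (2021). Boosting simple learners. In {\em Proceedings of the 53rd ACM Symposium on Theory of Computing}.

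\bibitem[Balch et~al.(2019)]{balch2019}
Balch, M.~S., Martin, R., and Ferson, S. (2019). Satellite conjunction analysis and the false confidence theorem. {\em Proceedings of the Royal Society A}, 475:20180565.

\bibitem[Bertsimas et~al.(2018)]{bertsimas2018}
Bertsimas, D., Gupta, V., and Kallus, N. (2018). Robust sample average approximation. {\em Mathematical Programming}, 171:217--282.

\bibitem[Devroye(1983)]{devroye1983}
Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. {\em Annals of Statistics}, 11:896--904.

\bibitem[Devroye and Gy\"orfi(1990)]{devroye1990}
Devroye, L. and Gy\"orfi, L. (1990). No empirical probability measure can converge in the total variation sense for all distributions. {\em Annals of Statistics}, 18:1496--1499.

\bibitem[Fan(1953)]{fan1953}
Fan, K. (1953). Minimax theorems. {\em Proceedings of the National Academy of Sciences}, 39:42--47.

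\bibitem[Gerber et~al.(2023)]{gerber2023}
Gerber, P.~R., Jiang, T., Polyanskiy, Y., and Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.

\bibitem[Gravin et~al.(2023)]{gravin2023}
Gravin, N., Sun, E., and Tang, Z.~G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. In {\em Proceedings of the 64th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Hill(1968)]{hill1968}
Hill, B.~M. (1968). Posterior distribution of percentiles: Bayes' theorem for sampling from a population. {\em Journal of the American Statistical Association}, 63:677--691.

\bibitem[{\L}ochowski(2013)]{lochowski2013}
{\L}ochowski, R.~M. (2013). On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions. {\em Colloquium Mathematicum}, 132:121--138.

\bibitem[Martin(2019)]{martin2019}
Martin, R. (2019). False confidence, non-additive beliefs, and valid statistical inference. {\em International Journal of Approximate Reasoning}, 113:39--73.

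\bibitem[Martin et~al.(2026)]{martin2026}
Martin, R., Prim, S.-N., and Williams, J.~P. (2026). Decision-making with possibilistic inferential models. arXiv:2112.13247.

\bibitem[Matou\v{s}ek(1999)]{matousek1999}
Matou\v{s}ek, J. (1999). {\em Geometric Discrepancy: An Illustrated Guide}. Springer.

\bibitem[Tak\'acs(1967)]{takacs1967}
Tak\'acs, L. (1967). {\em Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.

\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). {\em Weak Convergence and Empirical Processes}. Springer.

\bibitem[Van~Parys et~al.(2021)]{vanparys2021}
Van~Parys, B.~P.~G., Mohajerin~Esfahani, P., and Kuhn, D. (2021). From data to decisions: distributionally robust optimization is optimal. {\em Management Science}, 67:3387--3402.

\bibitem[Williams(2023)]{williams2023}
Williams, J.~P. (2023). Model-free generalized fiducial inference. arXiv:2307.12472.

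\bibitem[Williams and Liu(2024)]{williamsliu2024}
Williams, J.~P. and Liu, Y. (2024). Decision theory via model-free generalized fiducial inference. arXiv:2405.10458.

\bibitem[Yu and Chow(1991)]{yu1991}
Yu, Q. and Chow, M.-S. (1991). Minimaxity of the empirical distribution function in invariant estimation. {\em Annals of Statistics}, 19:935--951.

\end{thebibliography}
\end{document}
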